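\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tb}{\bar{\mathcal{T}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Discrete mean field games with hard constraints:\\ sharp duality estimates independent of the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete potential mean field games with hard constraints, Bonnans, Lavigne and Pfeiffer proved that the dual problem has a non-empty bounded set of solutions, and hence that an equilibrium exists, under an interiority condition. We replace this condition by a strictly weaker one, called the repair condition. We obtain an equilibrium whose congestion and price satisfy an explicit bound, in which neither the horizon nor the number of states appears. The new condition is also necessary: the best repair constant $\kappa$ and the best bound $M$ valid for all bounded modifications of the costs satisfy $M\le 2\kappa^2+\kappa$ and $\kappa\le 2M^2+M$. Both leading terms are optimal. The existence result extends to games without potential and to the undiscounted infinite horizon.
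\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to J.-M.~Lasry and P.-L.~Lions \cite{LL} and to M.~Huang, R.~Malham\'e and P.~Caines \cite{HMC}. They describe the equilibria of a continuum of agents, each of whom solves a control problem whose cost is set by the whole population. The model with discrete time and finitely many states was analyzed by D.~Gomes, J.~Mohr and R.~R.~Souza \cite{GMS}.

When the population is subject to hard constraints, the coupling terms contain Lagrange multipliers: a pressure for density constraints \cite{CMS}, a price for market clearing \cite{GS}, a toll in Markovian congestion games \cite{Li}. Existence of an equilibrium is then a question of dual attainment, and it is usually derived from some form of strict feasibility. See also \cite{HL} for games in which each agent solves a constrained Markov decision problem.

\paragraph{Framework.}
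We use the model of J.~F.~Bonnans, P.~Lavigne and L.~Pfeiffer \cite{BLP}. The agents control a Markov chain during $T$ steps. They pay a congestion $\gamma$ and a price $P$, which are subgradients of convex potentials that may take the value $+\infty$. The main theorem of \cite{BLP} (Theorem~4.4 and Corollary~5.4 there) assumes that the problem stays feasible under every small perturbation of its equations. It concludes that there is no duality gap, that the dual solutions form a non-empty bounded set, and that an equilibrium exists.

This result has two limitations. First, its hypothesis fails if one state is initially empty, and it fails if the final distribution is prescribed (Remark~\ref{rem:BLP}). Second, it does not give the size of $\gamma$ and $P$. The usual Slater argument bounds their sum over all times by a multiple of $T$. This allows a single price to be of order $T$, and gives no compactness as $T\to\infty$.

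\paragraph{Contributions.}
Our hypothesis is the \emph{repair condition}. It asks that a trajectory which violates the equations by at most $\varepsilon$ at each time can be made feasible by moving it by at most $H\varepsilon$, and raising its cost by at most $\Lambda\varepsilon$, at each time. We prove the following.
\begin{itemize}
\item Under the repair condition the dual problem has a solution, and there is an equilibrium with
\[
\max_x|\gamma(t,x)|+|P(t)|\le \Lambda(2H+1)\qquad\text{for all }t
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:exist}).
\item Conversely, a bound on the dual solutions which survives discounting and bounded additional costs implies the repair condition. The two best constants control each other quadratically, whatever the horizon and the state space (Theorem~\ref{thm:equiv}). In both directions the exponent and the leading coefficient are optimal (Section~\ref{sec:ex}).
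\item The hypothesis of \cite{BLP} implies the repair condition, and in that case every dual solution obeys our estimate. For Lipschitz costs with polyhedral domains, feasibility alone implies the repair condition. We also give two criteria for $H$ and $\Lambda$ to be independent of $T$ (Section~\ref{sec:verif}).
\item Equilibria with the same bound exist for games that are neither potential nor monotone (Theorem~\ref{thm:nonpot}), and for potential games with an undiscounted infinite horizon (Theorem~\ref{thm:inf}).
\end{itemize}

For one fixed problem, the links between error bounds, exact penalties and multipliers are classical \cite{Hoffman,Robinson,Burke,BBL}. They lead from an error bound in the supremum norm to multipliers bounded in the dual norm, which is a sum over time. The new point is that the supremum norm can be used on both sides, with no loss in $T$.

Our proof uses slowly varying weights. This idea comes from the theory of banded matrices, where it shows that being bounded below on $\ell^p$ does not depend on $p$ \cite{ABK,SS,Tessera}. Those results concern injective linear maps, whereas our constraints are arbitrary convex sets and the multipliers may form an unbounded set. We handle this by applying the weights to a multiplier of least total norm. In optimization, S.~Shin, M.~Anitescu and V.~Zavala \cite{SAZ} obtain sensitivity estimates independent of the horizon for smooth problems, under uniform linear independence and second-order conditions. None of these is assumed here. Bounded supporting prices are also a classical theme for stationary growth models \cite{Gale}.

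\paragraph{Organization of the article.}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:pot} collects the facts on the potential problem that need no qualification. The duality theorem and its converse are proved in Section~\ref{sec:dual}, and Section~\ref{sec:verif} shows how to check their hypothesis. Section~\ref{sec:mfg} draws the consequences for equilibria. Two examples in Section~\ref{sec:ex} show that the estimates are sharp.

\section{Discrete mean field games}\label{sec:model}

\subsection{Notation}

Fix an integer $T\ge1$ and a finite set $S$, and put $\T=\{0,\dots,T-1\}$ and $\Tb=\{0,\dots,T\}$. An \emph{interval} is a set $I$ of consecutive times, and $|I|$ is its cardinality. For a finite set $A$, we write $\R(A)$ for the real functions on $A$, $\R_0(A)$ for those with zero sum, and $\Delta(A)$ for the probability vectors. The usual norms are $|\cdot|_1$ and $|\cdot|_\infty$. For $v\in\R(S)$ we put
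\[
[v]=\tfrac12(\max v-\min v)=\max\{\langle v,\xi\rangle : \xi\in\R_0(S),\ |\xi|_1\le1\}.
\]
A star denotes the Fenchel conjugate. The function $\chi_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

\subsection{Coupled system}

\paragraph{Data and assumption.}
A game is given by an initial law $m_0\in\Delta(S)$, a function $\alpha\in\R(\T\times S^2)$, running costs $\ell(t,x,\cdot)$ and congestion potentials $F(s,\cdot)$ on $\R(S)$, and price potentials $\phi(t,\cdot)$ on $\R$. Here $t\in\T$, $s\in\Tb$ and $x\in S$. As in \cite{BLP}, we always assume the following.

\begin{assumption}[Convexity]\label{ass:conv}
The functions $\ell(t,x,\cdot)$, $F(s,\cdot)$ and $\phi(t,\cdot)$ take values in $\R\cup\{+\infty\}$ and are proper, convex and l.s.c. The domain of $\ell(t,x,\cdot)$ lies in $\Delta(S)$.
\end{assumption}

\paragraph{Operators.}
For $w\in\R(\T\times S^2)$ let
\[
\bm Aw(t)=\sum_{x,x'}\alpha(t,x,x')w(t,x,x'),\qquad \bm Sw(t+1,x')=\sum_x w(t,x,x'),\qquad \bm Sw(0)=0.
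\]
Let $\bar m_0(0)=m_0$ and $\bar m_0(s)=0$ for $s>0$. A \emph{dual variable} is a triple $y=(u,\gamma,P)$ with $u,\gamma\in\R(\Tb\times S)$ and $P\in\R(\T)$. We put $\bm V[y](T,x)=\gamma(T,x)$ and, for $t\in\T$,
\begin{equation}\label{eq:V}
\bm V[y](t,x)=\gamma(t,x)+\min_{\rho\in\Delta(S)}\Big\{\ell(t,x,\rho)+\big\langle\rho,\ \alpha(t,x,\cdot)P(t)+u(t+1)\big\rangle\Big\}.
\end{equation}
This quantity is finite, continuous in $y$ and nondecreasing in $u$.

\paragraph{Equilibria.}
A \emph{policy} $\pi$ is a family of stochastic matrices $\pi(t)$, $t\in\T$. We write $(m\pi)(t,x,x')=m(t,x)\pi(t,x,x')$. An equilibrium is a solution $(m,\pi,y)$ to
\begin{equation}\label{MFG}\tag{MFG}
\begin{cases}
\text{(i)}& u=\bm V[y],\\
\text{(ii)}& \pi(t,x,\cdot)\text{ attains the minimum in \eqref{eq:V}},\\
\text{(iii)}& m=\bm S(m\pi)+\bar m_0,\\
\text{(iv)}& \gamma(s)\in\partial F(s,m(s)),\\
\text{(v)}& P(t)\in\partial\phi(t,\bm A(m\pi)(t)).
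\end{cases}
\end{equation}
Thus $u$ is the value function of an agent who faces $\gamma$ and $P$, the policy $\pi$ is optimal for this agent, and $m$ is the resulting distribution. We call $(t,x)$ \emph{occupied} if $m(t,x)>0$.

\section{Potential problem and multipliers}\label{sec:pot}

\subsection{Potential problem}

Define the perspective function by $\tilde\ell(t,x,a,a\rho)=a\,\ell(t,x,\rho)$ for $a\ge0$ and $\rho\in\dom\ell(t,x,\cdot)$, and by $+\infty$ at all other points. It is proper, convex and l.s.c.\ in its last two arguments \cite[Lemma~3.1]{BLP}. Consider variables $z=(m,w,\mu,D)$, with $m,\mu\in\R(\Tb\times S)$, $w\in\R(\T\times S^2)$ and $D\in\R(\T)$. By convention $w(T)$, $D(T)$, $P(T)$ and $\bm Aw(T)$ are zero. The stage costs are
\[
f_t(z)=\sum_x\tilde\ell\big(t,x,m(t,x),w(t,x,\cdot)\big)+F(t,\mu(t))+\phi(t,D(t)),\qquad f_T(z)=F(T,\mu(T)),
\]
and $f=\sum_s f_s$. Note that $f_s$ depends only on $z(s)=(m(s),w(s),\mu(s),D(s))$.

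We call $z$ a \emph{pseudo-flow} if $f_s(z)<\infty$ and $\sum_xm(s,x)=1$ for all $s$. The set $Z$ of pseudo-flows is a product over $s$ of non-empty convex sets. For $z\in Z$ and $t\in\T$, the matrix $w(t)$ is a probability on $S^2$ with first marginal $m(t)$. The \emph{residual} of $z$ is
\[
r[z](s)=\big((\bm Sw+\bar m_0-m)(s),\ (m-\mu)(s),\ (\bm Aw-D)(s)\big).
\]
A \emph{flow} is a pseudo-flow with zero residual, and $Z_0$ is the set of flows. The convex potential problem of \cite{BLP} and its dual are
\begin{gather}
\inf_{z\in Z_0}f(z),\label{P}\tag{P}\\
\sup_y\ \mathcal D(y)\quad\text{subject to}\quad u\le\bm V[y],\quad u(T)=\gamma(T),\label{D}\tag{D}
\end{gather}
where $\mathcal D(y)=\langle m_0,u(0)\rangle-\sum_sF^\star(s,\gamma(s))-\sum_t\phi^\star(t,P(t))$.

Residuals belong to the space $E$ of families $e(s)=(e_1(s),e_2(s),e_3(s))\in\R_0(S)\times\R(S)\times\R$ with $e_3(T)=0$. Dual variables act on $E$ by the natural pairing and represent all linear forms on $E$. Adding a constant to $u(s)$ does not change the form. We use the mutually dual norms
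\[
|e(s)|=\max\{|e_1(s)|_1,|e_2(s)|_1,|e_3(s)|\},\qquad |y(s)|_*=[u(s)]+|\gamma(s)|_\infty+|P(s)|.
\]
For both $e$ and $y$, we write $\|\cdot\|_1$ for the sum over $s$ and $\|\cdot\|_\infty$ for the maximum over $s$. Since each $w(t)$ is a probability, there is a constant $C$ such that
\begin{equation}\label{eq:bdd}
\text{all entries of any }z\in Z\text{ are bounded by }C(1+\|r[z]\|_\infty).
\end{equation}

\subsection{Multipliers}

The two lemmas below are standard convex analysis, and the second adapts \cite[Section~5]{BLP}. We prove them because we need them without any qualification. We call $y$ a \emph{multiplier} if $\val(\mathrm P)$ is finite and
\begin{equation}\label{eq:mult}
f(z)+\langle y,r[z]\rangle\ge\val(\mathrm P)\qquad\text{for all }z\in Z.
\end{equation}

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] We have $\val(\mathrm D)=\val(\mathrm P)\in\R\cup\{+\infty\}$. If $Z_0\neq\emptyset$, then \eqref{P} has a solution.
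\item[(b)] Every solution to \eqref{D} is a multiplier. Every multiplier becomes a solution to \eqref{D} after a suitable constant is added to each $u(s)$.
\item[(c)] Let $\{p,p'\}=\{1,\infty\}$ and $K\ge0$. Problem \eqref{D} has a solution with $\|y\|_{p'}\le K$ if and only if $Z_0\ne\emptyset$ and $f(z)+K\|r[z]\|_p\ge\val(\mathrm P)$ for all $z\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in E$ let $v(e)=\inf\{f(z):z\in Z,\ r[z]=e\}$. This function is convex. By \eqref{eq:bdd} and the lower semicontinuity of $f$, it is proper and l.s.c., and the infimum is attained when finite. Let $g(y)=\inf_{z\in Z}\{f(z)+\langle y,r[z]\rangle\}=-v^\star(-y)$. Then $\sup g=v^{\star\star}(0)=\val(\mathrm P)$, and $y$ is a multiplier if and only if $-y\in\partial v(0)$.

We minimize separately in $\mu$, in $D$, in each $(m(t),w(t))$ and in $m(T)$. This gives $g(y)=-\infty$ unless $\gamma(T)-u(T)$ is constant, in which case
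\[
g(y)=\mathcal D(y)+\sum_{s\in\Tb}\min_x\,(\bm V[y]-u)(s,x).
\]
Hence $g\ge\mathcal D$ on the feasible set of \eqref{D}. Conversely, suppose $g(y)>-\infty$. Going backward in time, add a constant to each $u(s)$ so that all the minima vanish. This leaves $g(y)$ unchanged and gives a feasible point of \eqref{D} at which $\mathcal D=g$. Points (a) and (b) follow.

The condition in (c) says that $v(0)$ is finite and that $0$ minimizes $v+K\|\cdot\|_p$. Since the norm is finite everywhere, the subdifferential of this sum is the sum of the subdifferentials \cite[Theorem~23.8]{Rock}. The condition therefore holds if and only if $\partial v(0)$ meets the ball of radius $K$ of the dual norm. We conclude with (b).
\end{proof}

\begin{lemma}\label{lem:conn}
Let $z$ be a flow, with $w=m\pi$, and let $y$ be feasible for \eqref{D}. They are both optimal if and only if {\upshape(\ref{MFG},iv--v)} hold and {\upshape(\ref{MFG},i--ii)} hold at all occupied points. In that case there is a solution $(m,\hat\pi,\hat u,\gamma,P)$ to \eqref{MFG} with $(\hat\pi,\hat u)=(\pi,u)$ at all occupied points.
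\end{lemma}

\begin{proof}
Since $r[z]=0$, the difference $f(z)-\mathcal D(y)$ equals
\begin{align*}
&\sum_{t\in\T}\ \sum_{x:\,m(t,x)>0}m(t,x)\Big(\ell(t,x,\pi(t,x,\cdot))+\langle\pi(t,x,\cdot),\alpha(t,x,\cdot)P(t)+u(t+1)\rangle+(\gamma-u)(t,x)\Big)\\
&\quad+\sum_s\Big(F(s,m(s))+F^\star(s,\gamma(s))-\langle\gamma(s),m(s)\rangle\Big)\\
&\quad+\sum_t\Big(\phi(t,D(t))+\phi^\star(t,P(t))-P(t)D(t)\Big).
\end{align*}
All terms are nonnegative, so the first claim follows from Lemma~\ref{lem:dual}(a).

Let $\hat u$ solve (\ref{MFG},i) for the given $\gamma$ and $P$. Backward induction gives $\hat u\ge u$, so $(\hat u,\gamma,P)$ also solves \eqref{D}, and the first claim applies to it. We obtain $\hat\pi$ by replacing $\pi$ with a minimizer at the unoccupied points. Finally, $\pi$ leads from occupied points to occupied points, so $\hat u=u$ there by backward induction.
\end{proof}

In particular, the dual variable of any equilibrium solves \eqref{D}.

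\section{Duality}\label{sec:dual}

\subsection{Duality result}

Let $H\ge1$ and $\Lambda\ge0$. The next assumption is made only where it is mentioned.

\begin{assumption}[Repair condition $\mathrm R(H,\Lambda)$]\label{ass:R}
For every $z\in Z$ there is $z'\in Z_0$ such that, with $\varepsilon=\|r[z]\|_\infty$,
\begin{equation}\label{eq:R}
|w'(s)-w(s)|_1\le H\varepsilon\quad\text{and}\quad f_s(z')\le f_s(z)+\Lambda\varepsilon\qquad\text{for all }s\in\Tb.
\end{equation}
\end{assumption}

A \emph{weight} is a family $\theta\in[0,1]^{\Tb}$. We put $\theta_{-1}=\theta_0$. Given $z^*\in Z_0$ and $z\in Z$, define $z^\theta(s)=z^*(s)+\theta_s(z(s)-z^*(s))$. Then $z^\theta\in Z$, because $Z$ is a product of convex sets. Moreover,
\begin{align}
f_s(z^\theta)&\le(1-\theta_s)f_s(z^*)+\theta_sf_s(z),\label{eq:cutf}\\
r[z^\theta](s)&=\theta_s\,r[z](s)+(\theta_{s-1}-\theta_s)\big(\bm S(w-w^*)(s),0,0\big).\label{eq:cutr}
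\end{align}
The last term appears because $\bm Sw(s)$ depends on $w(s-1)$.

\begin{lemma}\label{lem:loc}
Let $z^*$ solve \eqref{P} and let $y$ solve \eqref{D}. For a weight $\theta$ and $z\in Z$, put
\[
G_\theta(z)=\sum_s\theta_s\big(f_s(z)-f_s(z^*)\big)+\sum_{s\ge1}(\theta_{s-1}-\theta_s)\big\langle u(s),\bm S(w-w^*)(s)\big\rangle.
\]
Then $G_\theta+G_{1-\theta}=f-\val(\mathrm P)$ on $Z$, and
\begin{equation}\label{eq:loc}
G_\theta(z)+\sum_s\theta_s\langle y(s),r[z](s)\rangle\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The second sum in $G_\theta$ changes sign when $\theta$ is replaced by $1-\theta$, which gives the identity. For \eqref{eq:loc}, apply \eqref{eq:mult} to $z^\theta$ and use \eqref{eq:cutf} and \eqref{eq:cutr}.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $H\ge1$, $B\ge0$ and $a_0,\dots,a_T\ge0$. Assume that for every weight $\theta$,
\[
\sum_s\theta_sa_s\le B\sum_s\theta_s+H\sum_{s\ge1}|\theta_s-\theta_{s-1}|\,a_s.
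\]
Then $\sum_{s\in I}a_s\le B(|I|+2H)$ for every interval $I$. The same holds if $a_s$ is replaced by $a_{s-1}$ in the last sum of the assumption.
\end{lemma}

\begin{proof}
For $I=\{i,\dots,j\}$, take $\theta_s=(1-1/H)^{i-1-s}$ for $s<i$ (with $0^0=1$), $\theta_s=1$ on $I$, and $\theta_s=(1+1/H)^{j-s}$ for $s>j$. For $s\ge1$, the quantity $H|\theta_s-\theta_{s-1}|$ vanishes on $I$ and equals $\theta_s$ outside $I$. Hence $\sum_{s\in I}a_s\le B\sum_s\theta_s$. Each of the two geometric tails has sum at most $H$. The last claim follows by reversing time.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $\mathrm R(H,\Lambda)$. Then \eqref{P} and \eqref{D} have solutions and the same value. The quantity $\|y\|_1$ attains its minimum on the solution set of \eqref{D}, and every minimizer satisfies
\begin{equation}\label{eq:main}
\sum_{s\in I}\Big([u(s)]+|\gamma(s)|_\infty+|P(s)|\Big)\le\Lambda\,(|I|+2H)\qquad\text{for every interval }I.
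\end{equation}
In particular, $\|y\|_\infty\le\Lambda(2H+1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} The repair condition implies that $Z_0\neq\emptyset$, so \eqref{P} has a solution $z^*$. It also implies that
\begin{equation}\label{eq:pen}
f(z)+K\|r[z]\|_\infty\ge\val(\mathrm P)\qquad\text{for all }z\in Z,
\end{equation}
with $K=\Lambda(T+1)$. The set of constants $K\ge0$ for which \eqref{eq:pen} holds is closed, so it has a least element $K_0$. By Lemma~\ref{lem:dual}(c), problem \eqref{D} has solutions, and the minimum of $\|y\|_1$ among them is attained and equals $K_0$. Fix a minimizer $y$ and a weight $\theta$.

\emph{Step 2: another constant for \eqref{eq:pen}.} Let $z\in Z$, let $\varepsilon=\|r[z]\|_\infty$, and let $z'\in Z_0$ satisfy \eqref{eq:R}. For $s\ge1$, the vector $\bm S(w'-w)(s)$ has zero sum and $\ell^1$-norm at most $H\varepsilon$. Therefore
\[
G_\theta(z')\le G_\theta(z)+K_\theta\,\varepsilon,\qquad\text{where}\quad K_\theta=\Lambda\sum_s\theta_s+H\sum_{s\ge1}|\theta_s-\theta_{s-1}|\,[u(s)].
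\]
Since $r[z']=0$, inequality \eqref{eq:loc} gives $G_\theta(z')\ge0$. Thus $G_\theta(z)\ge-K_\theta\varepsilon$. Inequality \eqref{eq:loc} for the weight $1-\theta$ gives
\[
G_{1-\theta}(z)\ge-\varepsilon\sum_s(1-\theta_s)|y(s)|_*.
\]
Adding these two lower bounds, we see that \eqref{eq:pen} holds with $K=K_\theta+\sum_s(1-\theta_s)|y(s)|_*$.

\emph{Step 3: conclusion.} This constant is at least $K_0=\sum_s|y(s)|_*$. Consequently
\[
\sum_s\theta_s|y(s)|_*\le K_\theta\le\Lambda\sum_s\theta_s+H\sum_{s\ge1}|\theta_s-\theta_{s-1}|\,|y(s)|_*.
\]
The weight was arbitrary, so Lemma~\ref{lem:weight} gives \eqref{eq:main}.
\end{proof}

\subsection{A converse result}

A single game can have small multipliers by accident, for instance when all its finite costs vanish. A converse must therefore let the costs vary. Given $\lambda\in(0,1]^{\Tb}$ and $c\in[-1,1]^{\T\times S^2}$, we call \emph{variant} the game with the same $m_0$ and $\alpha$ and with the costs
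\[
\lambda_t\,\ell(t,x,\rho)+\langle c(t,x,\cdot),\rho\rangle,\qquad\lambda_sF(s,\cdot),\qquad\lambda_t\,\phi(t,\cdot).
\]
Here $\lambda$ is a discount factor and $c$ is an additional transition cost. All variants have the same sets $Z$ and $Z_0$, and their stage costs are $\lambda_sf_s(z)+\langle c(s),w(s)\rangle$.

For $z,z'\in Z$ put
\[
d_s(z,z')=|w'(s)-w(s)|_1+\big(f_s(z')-f_s(z)\big)^+.
\]
This quantity satisfies the triangle inequality. It also bounds the increase from $z$ to $z'$ of the stage cost of any variant. With $\inf\emptyset=+\infty$, we define
\begin{align*}
\kappa&=\inf\big\{K\ge1:\ \forall z\in Z,\ \exists z'\in Z_0,\ \max_sd_s(z,z')\le K\|r[z]\|_\infty\big\},\\
M&=\inf\big\{K\ge1:\ \text{every variant has a dual solution with }\|y\|_\infty\le K\big\}.
\end{align*}
Condition $\mathrm R(H,\Lambda)$ implies $\kappa\le H+\Lambda$, and $\mathrm R(K,K)$ holds for every $K>\kappa$.

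\begin{theorem}\label{thm:equiv}
For every game satisfying Assumption~\ref{ass:conv},
\[
M\le2\kappa^2+\kappa\qquad\text{and}\qquad\kappa\le2M^2+M.
\]
Hence, in any family of games with arbitrary horizons and state spaces, $M$ is bounded if and only if the repair condition holds with common constants.
\end{theorem}

\begin{proof}
If $K>\kappa$, every variant satisfies $\mathrm R(K,K)$, and Theorem~\ref{thm:main} gives $M\le K(2K+1)$. This proves the first inequality.

For the second, assume $M<\infty$ and let $K>M$. Then $Z_0\neq\emptyset$ by Lemma~\ref{lem:dual}(c). For $z\in Z$ put
\[
\dist(z)=\min_{z'\in Z_0}\sum_sd_s(z,z').
\]
The minimum is attained, by \eqref{eq:bdd} and lower semicontinuity.

\emph{Step 1: $\dist(z)\le K\|r[z]\|_1$ for all $z\in Z$.} The set
\[
\big\{(w'-w,\eta):\ z'\in Z_0,\ \eta\in\R(\Tb),\ \eta_s\ge f_s(z')-f_s(z)\text{ for all }s\big\}
\]
is convex, and its $\ell^1$-distance to the origin is $\dist(z)$. We may assume that this distance is positive. Separating the set from the open ball of radius $\dist(z)$, we get a vector $(c,\lambda)$, with entries in $[-1,1]$, whose scalar product with every element of the set is at least $\dist(z)$. Since each $\eta_s$ can be increased freely, $\lambda\ge0$.

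For $\tau\in(0,1)$, let $f^\tau$ be the total cost of the variant with parameters $(1-\tau)\lambda+\tau$ and $(1-\tau)c$. For all $z'\in Z_0$,
\[
f^\tau(z')-f^\tau(z)\ge(1-\tau)\dist(z)+\tau\big(\val(\mathrm P)-f(z)\big).
\]
By Lemma~\ref{lem:dual}(c) for this variant, the infimum of the left-hand side over $z'\in Z_0$ is at most $K\|r[z]\|_1$. We let $\tau\to0$.

\emph{Step 2: localization.} Fix $z\in Z$ and put $\varepsilon=\|r[z]\|_\infty$. Let $z^*\in Z_0$ attain $\dist(z)$, and put $a_s=d_s(z,z^*)$. Let $\theta$ be a weight, and build $z^\theta$ from $z^*$ and $z$. By \eqref{eq:cutf}, we have $d_s(z,z^\theta)\le(1-\theta_s)a_s$. The triangle inequality, Step~1 and \eqref{eq:cutr} then give
\begin{align*}
\sum_sa_s=\dist(z)&\le\sum_s(1-\theta_s)a_s+\dist(z^\theta)\\
&\le\sum_s(1-\theta_s)a_s+K\varepsilon\sum_s\theta_s+K\sum_{s\ge1}|\theta_s-\theta_{s-1}|\,a_{s-1}.
\end{align*}
By Lemma~\ref{lem:weight}, $a_s\le K(2K+1)\varepsilon$ for every $s$. Thus $\kappa\le K(2K+1)$, and we let $K\to M$.
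\end{proof}

\section{Verification of the repair condition}\label{sec:verif}

\subsection{Interior and polyhedral cases}

The convex combination used in the next proof is the one behind Robinson's error bound \cite{Robinson}.

\begin{proposition}\label{prop:int}
Let $E'$ be a subspace of $E$, let $\delta\in(0,2]$ and let $B\ge0$. Assume that every $e\in E'$ with $\|e\|_\infty\le\delta$ is the residual of some $z_e\in Z$ such that $f_s(z_e)\le B+\inf_{Z_0}f_s$ for all $s$. Put $H=2/\delta$ and $\Lambda=B/\delta$.
\begin{enumerate}
\item[(a)] For every $z\in Z$ with $r[z]\in E'$ there is $z'\in Z_0$ satisfying \eqref{eq:R}. In particular, $\mathrm R(H,\Lambda)$ holds if $r[Z]\subseteq E'$.
\item[(b)] If $E'=E$, then every solution to \eqref{D} satisfies \eqref{eq:main}.
\end{enumerate}
If $0$ lies in the relative interior of $r[Z]$, the assumption holds for some $\delta$ and $B$, with $E'$ the linear span of $r[Z]$.
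\end{proposition}

\begin{proof}
(a) We may assume $\varepsilon=\|r[z]\|_\infty>0$. Put $e=-\delta r[z]/\varepsilon$ and $z'=(\delta z+\varepsilon z_e)/(\delta+\varepsilon)$. Then $z'\in Z_0$ and $|w'(s)-w(s)|_1\le2\varepsilon/\delta$. By convexity,
\[
\delta\big(f_s(z')-f_s(z)\big)\le\varepsilon\big(f_s(z_e)-f_s(z')\big)\le\varepsilon B.
\]

(b) Let $y$ solve \eqref{D}. Choose $e\in E$ with $|e(s)|\le\delta$ and $\langle y(s),e(s)\rangle=-\delta|y(s)|_*$ for all $s$. For any weight, \eqref{eq:loc} gives
\[
\delta\sum_s\theta_s|y(s)|_*\le G_\theta(z_e)\le B\sum_s\theta_s+2\sum_{s\ge1}|\theta_s-\theta_{s-1}|\,[u(s)].
\]
We conclude with Lemma~\ref{lem:weight}.

For the last claim, choose finitely many pseudo-flows such that the convex hull of their residuals is a neighborhood of $0$ in $E'$. Each $f_s$ is bounded above on the convex hull of these pseudo-flows, and bounded below on the bounded set $Z_0$.
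\end{proof}

\begin{remark}[Comparison with \cite{BLP}]\label{rem:BLP}
In our notation, \cite[Assumption~4.1]{BLP} asks that every small $e$ be the residual of some $z$ with $f(z)<\infty$ and $m\ge0$. It puts no restriction on the sums of $e_1(s)$ and $m(s)$. If $e\in E$, each $m(s)$ automatically has sum one, so $z\in Z$. That assumption therefore implies that $0$ is interior to $r[Z]$ in $E$, and both parts of Proposition~\ref{prop:int} apply. The solution set of \eqref{D} is then bounded: the additive constants in $u$ are controlled by backward induction, since $u=\bm V[y]$ at occupied points. We thus recover \cite[Theorem~4.4]{BLP}.

Perturbing $e_1(0)$ shows that the same assumption forces $m_0(x)>0$ for all $x$. Taking $e_1=0$ and $e_2(s)$ with non-zero sum shows that it fails whenever $\dom F(s,\cdot)\subseteq\Delta(S)$ for some $s$. This is the case for planning problems, where $F(T,\cdot)=\chi_{\{m_T\}}$. The next proposition has neither restriction.
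\end{remark}

\begin{proposition}\label{prop:poly}
Assume that $\ell(t,x,\cdot)$, $F(s,\cdot)$ and $\phi(t,\cdot)$ have polyhedral domains and are Lipschitz on bounded subsets of their domains. If $Z_0\ne\emptyset$, then $\mathrm R(H,\Lambda)$ holds for some $H$ and $\Lambda$.
\end{proposition}

\begin{proof}
The domain of $\tilde\ell(t,x,\cdot,\cdot)$ is a cone over a polytope, so $Z$ is a polyhedron. For $a,a'\ge0$ and $\rho,\rho'\in\Delta(S)$ we have $a'|\rho-\rho'|_1\le|a\rho-a'\rho'|_1+|a-a'|$. Since $\ell(t,x,\cdot)$ is bounded and Lipschitz on its domain, it follows that $\tilde\ell(t,x,\cdot,\cdot)$ is Lipschitz on its domain. Hence each $f_s$ is Lipschitz on bounded subsets of $Z$.

By Hoffman's theorem \cite{Hoffman}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Let $z\in Z$ and $\varepsilon=\|r[z]\|_\infty$. If $\varepsilon\le1$, Hoffman's theorem and \eqref{eq:bdd} show that a nearest flow $z'$ satisfies \eqref{eq:R}. If $\varepsilon>1$, any fixed flow will do. Indeed $f_s$ has an affine minorant, so \eqref{eq:bdd} gives $f_s(z)\ge-C'\varepsilon$ for some constant $C'$.
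\end{proof}

\subsection{Constants independent of the horizon}

The first criterion asks for a single policy which, after an initial phase, mixes and stays away from the constraints. Let $z^\circ=(m^\circ,m^\circ\pi^\circ,m^\circ,D^\circ)$ be a flow. For $j\le s$, let $\tau(j,s)$ be the $\ell^1$ operator norm of $\xi\mapsto\xi\,\pi^\circ(j)\cdots\pi^\circ(s-1)$ on $\R_0(S)$, with $\tau(s,s)=1$. By choosing the unit of $D$ and adding constants to the costs, we may normalize the data so that $|\alpha|_\infty\le1$ and $f_s\ge0$ on $Z_0$.

\begin{proposition}\label{prop:mix}
Let the data be normalized in this way. Let $k\in\T$, $\eta\in(0,1]$, $\Gamma\ge1$ and $B\ge0$. Assume that for all $s,t\ge k$ and all $x\in S$:
\begin{enumerate}
\item[(i)] $m^\circ(t,x)\ge\eta$ and $\ell(t,x,\pi^\circ(t,x,\cdot))\le B$;
\item[(ii)] $F(s,\mu)\le B$ if $|\mu-m^\circ(s)|_1\le\eta$, and $\phi(t,D)\le B$ if $|D-D^\circ(t)|\le\eta$;
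\item[(iii)] $\sum_{j=k}^s\tau(j,s)\le\Gamma$.
\end{enumerate}
If $k=0$, then $\mathrm R(H,\Lambda)$ holds with $H=2(\Gamma+1)/\eta$ and $\Lambda=3B(\Gamma+1)/\eta$, and every solution to \eqref{D} satisfies \eqref{eq:main}.

If $k>0$ and the costs before time $k$ are as in Proposition~\ref{prop:poly}, then $\mathrm R(H,\Lambda)$ holds with constants that depend only on $\eta$, $\Gamma$, $B$, and on the data and $z^\circ$ before time $k$.
\end{proposition}

\begin{proof}
Let $E'$ consist of the $e\in E$ that vanish before time $k$, and let $\delta=\eta/(\Gamma+1)$. Given $e\in E'$ with $\|e\|_\infty\le\delta$, define $z_e$ by
\[
m=\bm S(m\pi^\circ)+\bar m_0-e_1,\qquad w=m\pi^\circ,\qquad\mu=m-e_2,\qquad D=\bm Aw-e_3.
\]
It coincides with $z^\circ$ before time $k$. For $s\ge k$, (iii) gives $|m(s)-m^\circ(s)|_1\le\Gamma\delta$. Hence $m(t)\ge0$ for $t\in\T$, and $\mu(s)$ and $D(s)$ lie within $\eta$ of $m^\circ(s)$ and $D^\circ(s)$. So $z_e\in Z$, $r[z_e]=e$, and $f_s(z_e)\le3B$ for $s\ge k$. Proposition~\ref{prop:int} applies to $E'$, which settles the case $k=0$.

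Let $k>0$, $z\in Z$ and $\varepsilon=\|r[z]\|_\infty$. Apply the proof of Proposition~\ref{prop:poly} to the variables and equations of the times $s<k$ only. This gives $z^1\in Z$, equal to $z$ from time $k$ on, with $r[z^1]\in E'$ and $d_s(z,z^1)\le C\varepsilon$. The constant $C$ depends only on the data before time $k$. Then $\|r[z^1]\|_\infty\le(1+C)\varepsilon$, and we apply Proposition~\ref{prop:int}(a) to $z^1$.
\end{proof}

\begin{remark}
Suppose that the data do not depend on time. Suppose also that some irreducible aperiodic matrix with finite running cost has its invariant law and its demand in the interiors of $\dom F$ and $\dom\phi$. If a flow brings the population close enough to this law at a time $k$, we can follow the matrix afterwards. The $\ell^1$-distance to the invariant law then does not increase, and $\tau(j,s)$ decays geometrically. So (i)--(iii) hold with constants independent of $T$. The law $m_0$ may be a Dirac mass.
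\end{remark}

The second criterion involves no interiority. It is analogous to Sun's stability criterion for infinite matrices \cite{Sun}. We say that $\mathrm R(H,\Lambda)$ holds \emph{on an interval} $J$ if, for every $z\in Z$, there is $z'\in Z$ whose residual vanishes on $J$ and which satisfies \eqref{eq:R} with $\varepsilon=\max_{s\in J}|r[z](s)|$. This property involves only the data on $J$ and at the preceding time.

\begin{proposition}\label{prop:win}
Let $N\ge4H$ be an integer. If $\mathrm R(H,\Lambda)$ holds on every interval with fewer than $2N$ elements, then $\mathrm R(2H,2\Lambda)$ holds. In particular, \eqref{P} is feasible.
\end{proposition}

\begin{proof}
The weights $\theta^k_s=(1-|s-kN|/N)^+$, $k\ge0$, satisfy $\sum_k\theta^k_s=1$ and $\sum_k|\theta^k_s-\theta^k_{s-1}|\le2/N$. We discard those that vanish on $\Tb$. Let $z\in Z$ and $\varepsilon=\|r[z]\|_\infty$. Let $z^k$ be a repair of $z$ on the interval $\{s\in\Tb:\theta^k_s>0\}$, and put $z'(s)=\sum_k\theta^k_sz^k(s)$. By convexity, $z'$ lies in $Z$ and satisfies \eqref{eq:R}. Since $\theta^k_s\,r[z^k](s)=0$,
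\[
r[z'](s)=\sum_k(\theta^k_{s-1}-\theta^k_s)\big(\bm S(w^k-w)(s),0,0\big).
\]
Thus $\|r[z']\|_\infty\le2H\varepsilon/N\le\varepsilon/2$. We iterate this construction. The resulting sequence is bounded by \eqref{eq:bdd}. By lower semicontinuity, any cluster point is a flow satisfying \eqref{eq:R} with constants $2H$ and $2\Lambda$.
\end{proof}

\section{Consequences for the MFG system}\label{sec:mfg}

\subsection{Existence}

Theorem~\ref{thm:main} and Lemma~\ref{lem:conn} give the following result.

\begin{corollary}\label{cor:exist}
Under $\mathrm R(H,\Lambda)$, the system \eqref{MFG} has a solution which satisfies \eqref{eq:main}, with $[u(s)]$ computed over the occupied states.
\end{corollary}

In the setting of Proposition~\ref{prop:poly}, an equilibrium therefore exists if and only if the constraints are feasible. In the setting of Proposition~\ref{prop:int}(b), every equilibrium satisfies \eqref{eq:main}, with no restriction to occupied states.

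We now drop the potential structure. Let the costs $\ell_\nu$, $F_\nu$, $\phi_\nu$ depend on a parameter $\nu\in\mathcal W=\Delta(S^2)^{\T}$, which stands for the joint laws of the successive states of the population. We assume that each cost $g_\nu$ is \emph{epi-continuous}. This means that, whenever $\nu_k\to\nu$:
\begin{itemize}
\item $\liminf g_{\nu_k}(\xi_k)\ge g_\nu(\xi)$ for every sequence $\xi_k\to\xi$;
\item every $\xi$ is the limit of a sequence $\xi_k$ with $\limsup g_{\nu_k}(\xi_k)\le g_\nu(\xi)$.
\end{itemize}

\begin{theorem}\label{thm:nonpot}
Assume that for each $\nu\in\mathcal W$, the game with costs $(\ell_\nu,F_\nu,\phi_\nu)$ satisfies Assumption~\ref{ass:conv} and $\mathrm R(H,\Lambda)$. Then for some $\nu$ this game has an equilibrium with $m\pi=\nu$ which satisfies the estimate of Corollary~\ref{cor:exist}.
\end{theorem}

\begin{proof}
Let $f^\nu$ be the total cost for the parameter $\nu$. Let $\Phi(\nu)\subseteq\mathcal W$ be the set of the components $w$ of the solutions to the corresponding problem \eqref{P}. It is non-empty and convex. We show that $\Phi$ has a closed graph.

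Let $\nu_k\to\nu$ and $w_k\to w$, with $w_k\in\Phi(\nu_k)$. The associated flows $z_k$ converge to some $z$ with zero residual. Write $w_k=m_k\pi_k$, and extract a subsequence along which $\pi_k$ converges. By the first part of epi-continuity, the numbers $\ell_{\nu_k}(t,x,\pi_k(t,x,\cdot))$ are bounded below. This takes care of the points where $m(t,x)=0$, and the same property applied to the other terms gives $f^\nu(z)\le\liminf f^{\nu_k}(z_k)$.

Let $z'=(m',m'\pi',\mu',D')$ be any flow for the parameter $\nu$. Keep $m'$, and apply the second part of epi-continuity to $\pi'$, $\mu'$ and $D'$. For large $k$ we get pseudo-flows $z'_k$ for the parameter $\nu_k$, with $z'_k\to z'$ and $\limsup f^{\nu_k}(z'_k)\le f^\nu(z')$. By \eqref{eq:pen},
\[
f^{\nu_k}(z_k)\le f^{\nu_k}(z'_k)+\Lambda(T+1)\|r[z'_k]\|_\infty.
\]
Since $r[z'_k]\to0$, we obtain $f^\nu(z)\le f^\nu(z')$. Hence $w\in\Phi(\nu)$.

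Kakutani's theorem now provides $\nu\in\Phi(\nu)$. We apply Lemma~\ref{lem:conn} to the flow with $w=\nu$ and to the dual solution given by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Start from a game satisfying $\mathrm R(H,\Lambda)$, and add a transition cost $c_\nu(t,x,x')$ which is continuous in $\nu$ and bounded in absolute value by $L$. The theorem applies with constants $H$ and $\Lambda+LH$. No monotonicity or symmetry of $\nu\mapsto c_\nu$ is needed. The theorem also allows the set of admissible transitions $\dom\ell_\nu(t,x,\cdot)$ to depend on the population.
\end{remark}

\subsection{Infinite horizon}

We return to potential games, with data given for all $t\in\mathbb N$ and no discount. A \emph{bounded solution} is a triple $(m,\pi,y)$, defined on $\mathbb N$, such that:
\begin{itemize}
\item (\ref{MFG},iii--v) and the inequality $u\le\bm V[y]$ hold everywhere;
\item (\ref{MFG},i--ii) hold at the occupied points;
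\item $\|y\|_\infty<\infty$.
\end{itemize}
For a policy $\pi'$ with law $m'$, the expected cost of the first $N$ steps is then at least $\langle m_0,u(0)\rangle-\langle m'(N),u(N)\rangle$, with equality for $\pi'=\pi$. An agent who deviates thus gains at most $2\|y\|_\infty$, however large $N$ is.

\begin{theorem}\label{thm:inf}
Assume that for every $T$, the game truncated at time $T$ satisfies $\mathrm R(H,\Lambda)$. Then there is a bounded solution which satisfies \eqref{eq:main} on every finite interval.

Assume in addition that, for some $\sigma>0$, we have $\langle\zeta-\zeta',\mu-\mu'\rangle\ge\sigma|\mu-\mu'|_1^2$ whenever $\mu,\mu'\in\Delta(S)$, $\zeta\in\partial F(s,\mu)$ and $\zeta'\in\partial F(s,\mu')$. Then all bounded solutions have the same $m$. Moreover, the law $m^T$ of any equilibrium of the truncated game satisfies, for $k<T$,
\[
\sum_{s\le k}|m^T(s)-m(s)|_1^2\le\frac{\beta(\beta+2)}{T-k},\qquad\text{where }\beta=\frac{2\Lambda(2H+1)}{\sigma}.
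\]
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} For each $T$, take a primal solution, with policy $\pi^T$, and the dual solution $y^T$ of Theorem~\ref{thm:main}. By Lemma~\ref{lem:conn}, they satisfy the required relations at all times $t<T$. Fix $x_0\in S$ and subtract the constant $u^T(0,x_0)$ from $u^T$ at all times. This preserves these relations and \eqref{eq:main}.

At each time $t<T$, the equality $u^T=\bm V[y^T]$ holds at some state. Together with \eqref{eq:main}, this bounds $|u^T(t+1,x_0)-u^T(t,x_0)|$ independently of $T$. A diagonal argument then gives a subsequence which converges at every time. Relations (iii)--(v), the inequality $u\le\bm V[y]$ and \eqref{eq:main} pass to the limit, since subdifferentials have closed graphs. A point which is occupied in the limit is occupied for large $T$. At such a point, the lower semicontinuity of $\ell$ gives
\[
u(t,x)\ge\gamma(t,x)+\ell(t,x,\pi(t,x,\cdot))+\langle\pi(t,x,\cdot),\alpha(t,x,\cdot)P(t)+u(t+1)\rangle\ge\bm V[y](t,x).
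\]
Hence (i) and (ii) hold there.

\emph{Step 2: comparison.} We use the monotonicity argument of Lasry and Lions \cite{LL}. Let $(m,\pi,y)$ and $(m',\pi',y')$ satisfy the relations at all times $t<N$. Assume that $[u(s)]$ and $[u'(s)]$ are at most $K$ for $s\le N$, and put $b=2K/\sigma$. For $t<N$, with $D'=\bm A(m'\pi')$,
\[
\sum_{x:\,m'(t,x)>0}m'(t,x)\ell(t,x,\pi'(t,x,\cdot))+\langle m'(t),\gamma(t)-u(t)\rangle+P(t)D'(t)+\langle m'(t+1),u(t+1)\rangle\ge0.
\]
Equality holds when $(m',\pi')$ is replaced by $(m,\pi)$. Subtract this equality, exchange the two solutions, and add. Writing $\check m=m-m'$ and $\check u=u-u'$, and using the monotonicity of $\partial F$ and $\partial\phi$, we get
\[
\sigma|\check m(t)|_1^2\le\langle\check m(t),\check u(t)\rangle-\langle\check m(t+1),\check u(t+1)\rangle.
\]
Let $X_j=\sum_{s<j}|\check m(s)|_1^2$. Since $\check m(0)=0$, summation gives $X_j\le b\,|\check m(j)|_1\le2b$ for $j\le N$. If $X_j>0$, it follows that $X_{j+1}\ge X_j+X_j^2/b^2$, and so
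\[
\frac1{X_j}-\frac1{X_{j+1}}\ge\frac1{b^2+X_j}\ge\frac1{b(b+2)}.
\]
Summing over $j=k+1,\dots,N$ gives $X_{k+1}\le b(b+2)/(N-k)$ for $k<N$.

Uniqueness follows by letting $N\to\infty$. For the rate, take $N=T$ and $K=\Lambda(2H+1)$, and compare the solution of Step~1 with $m^T$. Here we pair $m^T$ and its policy with $y^T$, as Lemma~\ref{lem:conn} allows.
\end{proof}

\section{Optimality of the estimates}\label{sec:ex}

We show that neither inequality of Theorem~\ref{thm:equiv} holds with a leading coefficient smaller than $2$, even if arbitrary lower-order terms are allowed.

Fix a real $h\ge2$ and an integer $N\ge1$, and put $q=1-1/h$. Let $S=\{0,1\}$, let $m_0$ be the Dirac mass at $0$, and let $F=0$ and $\phi=\chi_{(-\infty,0]}$. Let $z^\circ$ be the flow in which every agent stays at $0$. For $z\in Z$ we write
\[
a_t=2m(t,1),\qquad b_t=2\,\bm Sw(t+1,1),\qquad b_{-1}=0,\qquad\varepsilon_t=|r[z](t)|.
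\]
Then $|a_t-b_{t-1}|\le\varepsilon_t$ and $\bm Aw(t)\le\varepsilon_t$. We also put $\omega_t=|w(t)-w^\circ(t)|_1=2(1-w(t,0,0))$. We use three kinds of time step. In each of them $\ell$ vanishes on its domain.
\begin{itemize}
\item \emph{Damping.} State $0$ is absorbing, an agent at $1$ stays there with probability exactly $q$, and $\alpha=0$. Then $\omega_t=a_t$ and $a_{t+1}\le qa_t+\varepsilon_{t+1}$.
\item \emph{Growth.} State $1$ is absorbing, an agent at $0$ moves freely, and $\alpha(t,x,x')=2h(x-qx')$. Then $\omega_t=b_t$ and $\bm Aw(t)=h(a_t-qb_t)$. Hence $b_{t-1}\le qb_t+(1+1/h)\varepsilon_t$.
\item \emph{Rest with parameter $K$.} Nobody moves, and $\alpha(t,x,x')=2x/K$. Then $\omega_t=a_t=b_t\le K\varepsilon_t$.
\end{itemize}
In the pseudo-flows constructed below we take $m(T)=\bm Sw(T)$, $\mu=m$ and $D=\min(\bm Aw,0)$.

\subsection{Example 1}

Let $T=2N+1$. We use growth steps for $t<N$, a rest step with parameter $h$ at $t=N$, and damping steps for $t>N$.

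\begin{proposition}
For this game, $\kappa\le h+1$ and $M\ge2h^2(1-q^N)$.
\end{proposition}

\begin{proof}
Let $z\in Z$ and $\varepsilon=\|r[z]\|_\infty$. We have $a_N=b_N\le h\varepsilon$, so $b_{N-1}$ and $a_{N+1}$ are at most $(h+1)\varepsilon$. Since $q(h+1)+1+1/h=h+1$, the two recursions propagate this bound backward and forward in time. Thus $\omega_t\le(h+1)\varepsilon$ for all $t$. As the costs vanish on $Z$, we get $\kappa\le h+1$, and $z^\circ$ is the only flow.

Consider the variant with $\lambda=1$, $c(t,0,0)=1$ and $c=-1$ elsewhere. Then $\langle c,w^\circ-w\rangle=\sum_t\omega_t$. Take the pseudo-flow with $a_t=b_{t-1}$ for all $t$ and $b_t=q^{N-1-t}$ for $0\le t<N$. It has $a_N=1$, and $a_t=q^{t-N-1}$ for $t>N$. Its only non-zero residual is $(\bm Aw-D)(N)=1/h$. By \eqref{eq:mult}, every dual solution of the variant satisfies
\[
\frac{P(N)}h\ge\sum_t\omega_t=1+2h(1-q^N).\qedhere
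\]
\end{proof}

This variant satisfies $\mathrm R(h+1,h+1)$. Letting $N\to\infty$ and then $h\to\infty$ shows that the coefficient $2$ is optimal both in the first inequality of Theorem~\ref{thm:equiv} and in \eqref{eq:main}.

\subsection{Example 2}

Let $T=2N+2$. We use damping steps for $t<N$, growth steps for $N<t\le2N$, and a rest step with parameter $1/h$ at $t=2N+1$. At $t=N$ we take $\alpha=0$ and $\ell(N,x,\rho)=-2h(x+\rho(1))$ on the whole of $\Delta(S)$. Thus $f_N(z)=-h(a_N+b_N)$ and $\omega_N\le a_N+b_N$.

\begin{proposition}
For this game, $M\le h+3$ and $\kappa\ge2h^2(1-q^{N+1})$.
\end{proposition}

\begin{proof}
Let $z\in Z$. We have $a_0\le\varepsilon_0$, $a_{2N+1}\le\varepsilon_{2N+1}/h$ and $b_{2N}\le(1+1/h)\varepsilon_{2N+1}$. Summing the two recursions, we get
\[
a_N+\frac1h\sum_{t<N}a_t\le\sum_{t\le N}\varepsilon_t,\qquad b_N+\frac1h\sum_{t=N+1}^{2N}b_t\le\Big(1+\frac1h\Big)\sum_{t>N}\varepsilon_t.
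\]
Consequently,
\[
\sum_sd_s(z,z^\circ)\le\sum_{t<N}a_t+(h+1)(a_N+b_N)+\sum_{t=N+1}^{2N}b_t+a_{2N+1}\le\Big(h+2+\frac2h\Big)\|r[z]\|_1.
\]
So $z^\circ$ is the only flow, and Lemma~\ref{lem:dual}(c), applied to each variant, gives $M\le h+3$.

Now let $\varepsilon=1/h$. Take a pseudo-flow with $a_t=b_{t-1}+\varepsilon$ for $t\le N$, with $a_{2N+1}=0$, with $a_t=qb_t$ for $N<t\le2N$, and with $b_{t-1}=a_t+\varepsilon$ for $N<t\le2N+1$. All these numbers lie in $[0,1]$, so such a pseudo-flow exists. It satisfies $\|r[z]\|_\infty=\varepsilon$ and $a_N=b_N=h(1-q^{N+1})\varepsilon$. Hence
\[
d_N(z,z^\circ)\ge h(a_N+b_N)=2h^2(1-q^{N+1})\,\varepsilon.\qedhere
\]
\end{proof}

Letting $N\to\infty$ and then $h\to\infty$ shows that the leading term in the second inequality of Theorem~\ref{thm:equiv} is optimal as well.

\end{document}
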